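# Local Minima of Max-Min Structures with Exchangeable Convex Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A max-min program consists of a structure, which says how functions are combined, and of data, the functions themselves. Even if every min-term contains just two affine functions, $r$ terms can create on the order of $r^n$ local minima in fixed dimension $n$. We ask how many remain when $m$ arbitrary convex functions on $\mathbb R^n$ are assigned to the positions of the structure by a uniformly random permutation. If each min-term has at most $w$ entries, the expected number of strict local minimizers is at most $w^n$, whatever the number of terms and however they overlap. The bound is sharp and also holds for convex objectives under max-min constraints. For every structure we determine the exact maximum of the expectation over all convex data in the unconstrained case. The expected sum of the Betti numbers of the feasible set is less than $2(w/\ln 2)^n$. If the functions are permuted only within $c$ classes, the expected number of strict local minimizers is $O((\log m)^{c-1})$ for fixed $n,w,c$, and this order occurs when $w=c=n+1$.

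## 1 Introduction

Scholtes [17] proposed to separate a nonsmooth optimization problem into a combinatorial structure and a vector of data functions. His running example is the max-min problem, which arises in robust optimization with finitely many recourse actions. For convex data and under a regularity condition, his decomposition method ends at a local minimizer, and in his experiments different starting points led to markedly different values. It is therefore of interest to know how many local minimizers there are, and whether the structure or the data are responsible for them.

In the worst case there are very many, and their number grows with the number of scenarios. The obvious examples, however, need a careful coordination of structure and data. The test problems in [17] have no such coordination, since the two ingredients are generated separately and the data are identically distributed. This suggests the question of the present paper: *if an adversary chooses both the structure and the convex data, but the two are matched at random, how many local minima can be expected?*

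We show that the number of scenarios then drops out. For min-terms with at most $w$ entries and convex data on $\mathbb R^n$, the expected number of strict local minimizers is at most $w^n$. No smoothness, regularity or general position is required. A geometric version is easily stated: if $2r$ closed convex sets in $\mathbb R^n$ are paired at random, then the intersection of the $r$ unions of pairs has on average at most $2^n$ connected components.

The closest earlier results concern order statistics, for which the matching is irrelevant. Clarkson [8] bounded the number of local minima of a level in a hyperplane arrangement. Matoušek [15] and Gärtner and Welzl [10] developed such counts for LP-type problems, and Krivulin [14] counted the local minima in least median of squares regression. The resulting binomial coefficient is a special case of our formula (4). For general structures, the Morse theory of [1, 13] describes the individual critical points; see [16] for order statistics of distances. Basu [2] bounds the Betti numbers of Boolean combinations of $m$ sets of bounded complexity by $O(m^n)$, and the number of cells of a random hypersurface arrangement is still of this order [3]. We know of no earlier bound for general max-min structures that is independent of both $m$ and $r$.

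Several of our tools are borrowed. Nondegenerate LP-type problems partition the Boolean cube into subcubes [6], and the sampling identity for such partitions underlies [8, 10]. Campi and Garatti [7] showed that fully supported problems are extremal for the violation probability of scenario programs, and Proposition 4.1 is a comparison of that kind. Proposition 4.2 is a homological extension of the branching argument of Gyárfás [11] for minimal transversals. Random assignment of weights to sites is known to simplify Voronoi diagrams [12]. The new step is that the topological weight of a subcube can only grow when the subcube is split. This allows us to replace arbitrary convex data by a single combinatorial model.

Section 2 states the problem and Section 3 introduces the terminology. Section 4 separates structure from data. Section 5 contains the main result and its sharpness, and Section 6 treats Betti numbers and Clarke stationary points. In Section 7 we weaken the assumption that all functions are interchangeable.

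## 2 Problem Statement and Sample Problems

A *structure* is a family $\mathcal N=\{N_1,\dots,N_r\}$, $r\ge1$, of nonempty subsets of $[m]=\{1,\dots,m\}$, called *terms*. It has *width at most $w$* if $|N_j|\le w$ for all $j$. The *data* are convex functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, $n\ge1$. For a permutation $\pi$ of $[m]$ we put

$$F_\pi(x)=\max_{1\le j\le r}\ \min_{i\in N_j} g_{\pi(i)}(x),$$

and we write $F$ if $\pi$ is the identity. We study the problems

$$\min\ F_\pi(x) \tag{1}$$

and, for convex $f:\mathbb R^n\to\mathbb R$,

$$\min\ f(x)\quad \text{s.t.}\quad F_\pi(x)\le 0. \tag{2}$$

Until Section 7, $\pi$ is uniformly distributed, and $\mathbb E$ denotes the average over $\pi$.

Bounds on this average carry over to a fixed structure with exchangeable random data, in particular independent and identically distributed data. They also carry over to fixed data and a random structure whose law is invariant under relabelling. Any nested expression in "max" and "min" can be expanded into the above form. The expansion may have exponentially many terms, but their number will not enter our bounds.

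### 2.1 Sample Problems

Our first example shows that the matching matters. Pair the affine functions $x_l-k$ and $k-x_l$ for $1\le l\le n$ and $1\le k\le s$. Then $r=ns$, $w=2$ and

$$F(x)=-\min_{l,k}|x_l-k| .$$

Every point with coordinates in $\{\frac32,\frac52,\dots,s-\frac12\}$ is a strict local minimizer. For $n=10$ and $s=101$ there are $10^{20}$ such points. We will see that a random pairing of the same 2020 functions leaves on average at most 1024 strict local minimizers.

A second example is the structure of all $w$-element subsets of $[m]$. Here $F_\pi$ is the $w$-th largest of the data functions, for every $\pi$.

A third example is the *disjoint structure*, which consists of $r$ pairwise disjoint terms of size $w$. Take $n=1$, $r=w=2$ and the functions $(x-k)^2$, $k=0,1,2,3$. The pairings $01|23$, $03|12$ and $02|13$ have one, two and three local minimizers, so the average is $w^n=2$. Disjoint structures will turn out to be extremal.

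## 3 Some Terminology

### 3.1 Wells

The following way of counting minima is stable under perturbation.

**Definition 3.1** *A well of a continuous function $G:\mathbb R^n\to\mathbb R$ is a bounded open set $O$ containing a point at which $G$ is smaller than its minimum over the boundary of $O$. We denote by $\nu(G)$ the supremum of the numbers of pairwise disjoint wells.*

Every well contains a local minimizer, and finitely many strict local minimizers lie in disjoint wells. Hence $\nu(G)$ lies between the number of strict local minimizers and the number of all local minimizers. If $G^k\to G$ locally uniformly, then each well of $G$ is a well of $G^k$ for large $k$, so that

$$\nu(G)\le\liminf_{k\to\infty} \nu(G^k). \tag{3}$$

### 3.2 Cells

Suppose the $g_i$ are strongly convex. For nonempty $R\subseteq[m]$ let $x_R$ be the minimizer of $\max_{i\in R}g_i$, let $\alpha_R$ be the minimal value, and put

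$$B(R)=\{i\in[m]\mid g_i(x_R)=\alpha_R\},\qquad V(R)=\{i\in[m]\mid g_i(x_R)>\alpha_R\}.$$

We set $B(\emptyset)=\emptyset$, $V(\emptyset)=[m]$ and $\alpha_\emptyset=-\infty$.

**Definition 3.2** *The data are nondegenerate if they are strongly convex and $B(R)\subseteq R$ for every $R$. A cell is a pair $(B,V)$ of disjoint index sets. It is identified with the family of all $R$ such that $B\subseteq R$ and $R\cap V=\emptyset$.*

**Lemma 3.1** *For convex $g_i$ and $\varepsilon>0$, the functions $g_i(x)+\varepsilon\|x\|^2+c_i$ are nondegenerate for almost every $c\in\mathbb R^m$.*

**Proof.** If $i\notin R$ then $x_R$ and $\alpha_R$ are continuous in $c$ and do not depend on $c_i$. The condition $i\in B(R)$ therefore confines $c$ to the graph of a continuous function of the other components, which is a null set. Q.E.D.

**Lemma 3.2** *For nondegenerate data the distinct cells $(B(R),V(R))$ partition the power set of $[m]$, and $|B(R)|\le n+1$. Two nonempty sets lie in the same cell if and only if they have the same solution $(x_R,\alpha_R)$. If $R'\subseteq R$ lie in different cells, then $\alpha_{R'}<\alpha_R$.*

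**Proof.** Each $R$ lies in its own cell, and the cell of $\emptyset$ is $\{\emptyset\}$. If $R\neq\emptyset$ and $R'$ lies in the cell of $R$, then $\max_{R'}g_i$ and $\max_R g_i$ both coincide with $\max_{B(R)}g_i$ near $x_R$. By convexity $R'$ has the same solution as $R$. Conversely, the solution determines the cell. Thus we have a partition.

If $\emptyset\ne R'\subseteq R$ and $\alpha_{R'}\ge\alpha_R$, then $x_R$ minimizes $\max_{R'}g_i$ and the solutions agree. This proves the last statement.

Finally, the convex sets $\{g_i<\alpha_R\}$, $i\in R$, have no common point. By Helly's theorem the same holds for some $R'\subseteq R$ with $|R'|\le n+1$. Then $\alpha_{R'}\ge\alpha_R$, so $R'$ lies in the cell of $R$ and contains $B(R)$. Q.E.D.

We call these the *cells of the data*. They do not depend on the structure.

### 3.3 Weights

An index set is *free* if it contains no term. It is a *transversal* if it meets every term, i.e. if its complement is free. All homology is taken over $\mathbb Z_2$.

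**Definition 3.3** *For a cell $(B,V)$ let $C(B,V)$ be the chain complex whose basis consists of the sets $D\subseteq B$ such that $V\cup D$ is free. The degree of $D$ is $|D|$, and its boundary is the sum of the sets obtained by deleting one element. The weight $\omega_i(B,V)$ is the dimension of the $i$-th homology of $C(B,V)$.*

This is a combinatorial form of the local complex in [1]. The weights do not depend on the data. They have three properties.

**(W1)** $\omega_0(B,V)=1$ if $V$ is free and $V\cup\{b\}$ is not free for any $b\in B$. Equivalently, $B$ is a minimal transversal of the terms contained in $B\cup V$. Otherwise $\omega_0(B,V)=0$.

**(W2)** If some $b\in B$ lies in no term contained in $B\cup V$, then all weights of $(B,V)$ vanish.

**(W3)** If $e\notin B\cup V$, then $\omega_i(B,V)\le\omega_i(B\cup\{e\},V)+\omega_i(B,V\cup\{e\})$.

The first is immediate. In the situation of (W2) the complex is a cone with apex $b$. For (W3), notice that $C(B,V)$ is a subcomplex of $C(B\cup\{e\},V)$, and that the quotient is $C(B,V\cup\{e\})$ with degrees raised by one. The long exact sequence therefore contains

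$$H_i(C(B,V\cup\{e\}))\to H_i(C(B,V))\to H_i(C(B\cup\{e\},V)),$$

which gives the inequality.

**Lemma 3.3** *For nondegenerate data all local minimizers of $F$ are strict. They correspond bijectively to the cells of the data with $\omega_0=1$.*

**Proof.** Let $x$ be a local minimizer, $\alpha=F(x)$ and $S=\{i\mid g_i(x)\le\alpha\}$. Then $S$ is a transversal. For every transversal $S'\subseteq S$ we have $F\le\max_{S'}g_i$, with equality at $x$. Hence $S'$ has the solution $(x,\alpha)$. Thus all these $S'$ lie in the cell $(B,V)$ of $S$, where $V=[m]\setminus S$, and they all contain $B$. By (W1), $\omega_0(B,V)=1$.

Conversely, let $\omega_0(B,V)=1$ for a cell of the data. As $V$ is free, the cell is not $\{\emptyset\}$, and its solution $(x,\alpha)$ satisfies $F(x)\le\alpha$. Each $b\in B$ lies in a term contained in $V\cup\{b\}$, and the minimum over that term equals $g_b$ near $x$. So $F\ge\max_B g_i$ near $x$. It follows that $F(x)=\alpha$ and that $x$ is a strict local minimizer. Since $\alpha=F(x)$, the point $x$ determines the cell. Q.E.D.

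## 4 Decoupling Structure and Data

The function $F_\pi$ has the terms $\pi(N_j)$, and its weights are $\omega_i^\pi(B,V)=\omega_i(\pi^{-1}B,\pi^{-1}V)$. For nondegenerate data let $\mu_i(\pi)$ be the sum of $\omega^\pi_i$ over the cells of the data. Lemma 3.3 shows that $\nu(F_\pi)=\mu_0(\pi)$.

We compare the cells of the data with a standard partition. Let $E$ be a finite ordered set and $d\ge1$. The partition $\mathcal P_d(E)$ has one cell $(B,V)$ for every $B\subseteq E$ with $|B|\le d$, where

$$V=E\setminus B\ \text{ if }|B|<d,\qquad V=\{e\in E\setminus B\mid e<\max B\}\ \text{ if }|B|=d.$$

A set $R$ lies in the cell given by its first $d$ elements, or by all of them if $|R|<d$. We define

$$L_i=L_i(\mathcal N,n)=\mathbb E\sum_{(B,V)\in\mathcal P_{n+1}([m])}\omega_i^\pi(B,V).$$

Call a partition into cells *saturated* if each cell has either $|B|=n+1$, or $|B|\le n$ and $B\cup V=[m]$.

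**Proposition 4.1** *For nondegenerate data $\mathbb E\mu_i\le L_i$. Equality holds if the cells of the data form a saturated partition.*

**Proof.** Put $d=n+1$. As long as some cell has $|B|<d$ and an index $e\notin B\cup V$, split it into $(B\cup\{e\},V)$ and $(B,V\cup\{e\})$. This process ends with a saturated partition. By (W3) it does not decrease the sum of the weights $\omega_i^\pi$, for any $\pi$.

Let $h_{jk}$ be the number of cells with $|B|=j$ and $|V|=k$ in a saturated partition. A random set that contains each index independently with probability $q$ lies in exactly one cell. Hence

$$\sum_{j,k}h_{jk}\,q^j(1-q)^k=1\qquad\text{for all } q\in[0,1].$$

The polynomials that can occur are $q^j(1-q)^{m-j}$ with $j<d$, $j\le m$, and $q^d(1-q)^k$ with $0\le k\le m-d$. The former have distinct orders of vanishing at zero, all less than $d$. The latter vanish to order $d$ and have distinct degrees. So they are linearly independent, and every saturated partition has the same numbers $h_{jk}$ as $\mathcal P_d([m])$. Since $\mathbb E\,\omega_i^\pi(B,V)$ depends only on $|B|$ and $|V|$, the proposition follows. Q.E.D.

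The number $L_0$ has an explicit form. For a transversal $S$ let $s(S)$ be the number of $i\in S$ for which $S\setminus\{i\}$ is not a transversal. Let $\tau$ be the number of minimal transversals with at most $n$ elements. The standard partition has $\binom{k+n}{n}$ cells with $|B|=n+1$ and $|V|=k$. Writing $S$ for the complement of $\pi^{-1}V$, we obtain from (W1)

$$L_0=\tau+\sum_{\substack{S\text{ transversal}\\ |S|>n}}\frac{\binom{m-|S|+n}{n}\binom{s(S)}{n+1}}{\binom{m}{|S|}\binom{|S|}{n+1}}. \tag{4}$$

For the $w$-th largest of $m\ge w+n$ functions this equals $\binom{w-1+n}{n}$, the count known from [8, 10, 14].

We next bound $L_i$ in terms of the width alone. Let $[y^n]$ denote the coefficient of $y^n$, and put

$$M_i(n)=[y^n]\ (1+y)^{w-1}\big((1+y)^w-1\big)^{n-i},\qquad 0\le i\le n,$$

with $M_i(n)=0$ for all other $i$. In particular $M_0(n)=w^n$. Expanding one factor $(1+y)^w-1$ when $i<n$ gives

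$$M_i(n)=\sum_{l=1}^{n}\binom wl M_{i-l+1}(n-l)+\begin{cases}\binom{w-1}{n}&\text{if } i=n,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

**Proposition 4.2** *Let $n\ge0$ and let $\mathcal N$ be any family of subsets of an ordered set $E$, each with at most $w$ elements. Then*

$$\sum_{(B,V)\in\mathcal P_{n+1}(E)}\omega_i(B,V)\le M_i(n).$$

*Equality holds if $\mathcal N$ consists of more than $n$ pairwise disjoint sets of size $w$.*

**Proof.** We use induction on $n$. If $\emptyset\in\mathcal N$, all weights vanish. If $\mathcal N$ is empty, then by (W2) only the cell with $B=\emptyset$ contributes, with $\omega_0=1\le w^n$. Otherwise let $N$ be a term whose largest element $t$ is as small as possible.

For every cell of the partition, $W=B\cup V$ is an initial segment of $E$. If the cell has a nonzero weight, then $W$ contains a term, either because $W=E$ or by (W2). Hence $N\subseteq W$. Moreover $V$ is free, so $N\cap B\neq\emptyset$.

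Consider any cell with $N\subseteq W$ and $N\cap B=\{b_1<\dots<b_s\}\ne\emptyset$. No basis element $D$ of $C(B,V)$ contains all of $b_1,\dots,b_s$. Let $l(D)$ be the first index $l$ with $b_l\notin D$. Deleting an element of $D$ cannot increase $l(D)$, so this number defines a filtration of the complex.

Put $A=\{b_1,\dots,b_l\}$. The sets with $l(D)=l$ have the form $(A\setminus\{b_l\})\cup D'$ with $D'\subseteq B\setminus A$. For these, $V\cup D$ is free if and only if $V\cup D'$ contains no member of

$$\mathcal N_A=\{N'\setminus A\mid N'\in\mathcal N,\ \max A\notin N'\}.$$

The $l$-th quotient of the filtration is thus the complex of $(B\setminus A,V)$ for $\mathcal N_A$, with degrees raised by $l-1$. Denoting the weights for $\mathcal N_A$ by $\omega^A$, we obtain

$$\omega_i(B,V)\le\sum_A\omega^A_{i-|A|+1}(B\setminus A,V), \tag{6}$$

where $A$ runs through the nonempty initial segments of $N\cap B$. We sum (6) over the cells and distinguish two kinds of summands.

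Suppose first that $|B|=n+1$ and $\max B\in A$. Then $\max W=\max A=t$. By the choice of $N$, every term contained in $W$ contains $t$. So no member of $\mathcal N_A$ lies in $W\setminus A$, and by (W2) the summand vanishes unless $B=A$. In that case $t\in B\subseteq N$, and the summand is one for $i=n$ and zero otherwise. There are at most $\binom{w-1}{n}$ such sets $B$.

In all other cases $1\le|A|\le n$, and $(B\setminus A,V)$ is a cell of $\mathcal P_{n+1-|A|}(E\setminus A)$. For fixed $A$, different cells give different cells. By induction these summands add up to at most $M_{i-|A|+1}(n-|A|)$. There are at most $\binom wl$ sets $A\subseteq N$ of size $l$, so the bound follows from (5). For $n=0$ only the first kind occurs, which starts the induction.

Now let $\mathcal N$ consist of more than $n$ disjoint sets of size $w$. Then $\mathcal N_A=\mathcal N\setminus\{N\}$. By (W2) all quotients with $A\ne N\cap B$ are acyclic, so (6) is an equation. All $\binom{w-1}{n}$ sets of the first kind occur.

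For the second kind, let $A\subseteq N$ with $1\le |A|\le n$, and let $(B',V')\in\mathcal P_{n+1-|A|}(E\setminus A)$ have a nonzero weight for $\mathcal N_A$. Then $B'\cap N=\emptyset$ by (W2). As above, $B'\cup V'$ contains a member of $\mathcal N_A$, whose largest element exceeds $t$. Hence $(B'\cup A,V')$ is a cell of $\mathcal P_{n+1}(E)$ that gives rise to this summand. Since $\mathcal N_A$ has more than $n-|A|$ members, equality follows by induction. Q.E.D.

Applying the proposition to each family $\pi(\mathcal N)$ gives

$$L_i(\mathcal N,n)\le M_i(n), \tag{7}$$

with equality for disjoint structures with $r>n$.

## 5 The Number of Local Minima

To see that Proposition 4.1 is sharp we need data with a saturated partition. Regularized regression residuals provide them.

**Lemma 5.1** *For all $m$ and $n$ there are nondegenerate data of the form $g_i(x)=(a_i^\top x-b_i)^2+\varepsilon\|x\|^2+c_i$ whose cells form a saturated partition.*

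**Proof.** Choose the $a_i$ so that any $n$ or fewer of them are linearly independent. For $|R|\le n$ let $y_R$ be the least norm solution of the equations $a_i^\top x=b_i$, $i\in R$. For almost every $b$, no $y_R$ satisfies an equation outside $R$. Then $\|y_R\|>\|y_{R\setminus\{i\}}\|$ for $i\in R$, and any $n+1$ of the equations are inconsistent.

Let $c=0$ and $\varepsilon\to0$. For $1\le|R|\le n$ we have $\alpha_R\le\varepsilon\|y_R\|^2$. So $x_R$ stays bounded and its cluster points solve the equations in $R$, whence $\alpha_R/\varepsilon\to\|y_R\|^2$. For $|R|=n+1$ the value $\alpha_R$ stays bounded away from zero. For small $\varepsilon$ we therefore have

$$\alpha_R>\alpha_{R\setminus\{i\}}\qquad\text{whenever } i\in R \text{ and } |R|\le n+1.$$

These inequalities persist for small $c$, which can be chosen as in Lemma 3.1. They imply $B(R)=R$ for $|R|\le n+1$. If a cell had $|B|\le n$ and an index $e\notin B\cup V$, it would contain $R=B\cup\{e\}$, and $B(R)=B\ne R$ would be a contradiction. Q.E.D.

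We can now prove the main result.

**Proposition 5.1** *For every structure of width at most $w$ and all convex data on $\mathbb R^n$,*

$$\mathbb E\,\nu(F_\pi)\ \le\ L_0(\mathcal N,n)\ \le\ w^n .$$

*In particular, the expected number of strict local minimizers of (1) is at most $w^n$. For every structure there are convex quadratic data for which this expected number equals $L_0(\mathcal N,n)$. For disjoint structures with $r>n$ we have $L_0=w^n$.*

**Proof.** For nondegenerate data the inequalities follow from Lemma 3.3, Proposition 4.1 and (7). By Lemma 3.1, arbitrary convex data are locally uniform limits of nondegenerate data. The functions $F_\pi$ then converge locally uniformly as well, and (3) extends the bound. The statements on equality follow from Lemma 5.1 and the equality cases of Propositions 4.1 and 4.2. Q.E.D.

**Corollary 5.1** *For every structure of width at most $w$ and all convex $f,g_1,\dots,g_m$, the expected number of strict local minimizers of (2) is at most $L_0(\mathcal N,n)\le w^n$.*

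**Proof.** For $\sigma>0$, the penalty function $f+\sigma\max\{F_\pi,0\}$ is the max-min function with the same structure and the convex data $f+\sigma\max\{g_i,0\}$.

For each $\pi$ select finitely many strict local minimizers of (2). Surround them by disjoint open balls so small that, on the boundary of each ball, every feasible point has a larger value of $f$ than the centre $\bar x$. On the compact part of the boundary where $f\le f(\bar x)$, the function $F_\pi$ is positive. Hence all the balls are wells of the respective penalty functions if $\sigma$ is large. Now apply Proposition 5.1. Q.E.D.

If $f$ is strictly convex then every local minimizer of (2) is strict, because the feasible set is a finite union of closed convex sets. The corollary thus counts all local minimizers of the positive definite quadratic subproblems in [17]. The simple bound $w^n$ is informative when there are many terms relative to the dimension. It says nothing useful at the size $n=100$, $m=200$ tested there.

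### 5.1 Affine Data

The value $w^n$ is not peculiar to the data of Lemma 5.1. For random affine data it is the limit, whatever the distribution, under two mild conditions.

**Proposition 5.2** *Let $g_i(x)=a_i^\top x+b_i$, where the $(a_i,b_i)$ are independent with a common density on $\mathbb R^{n+1}$, and $\mathbb P(a_i^\top u>0)>0$ for every $u\neq0$. For the disjoint structure with $m=rw$ and fixed $n$ and $w$, the expected number of strict local minimizers of $F$ tends to $w^n$ as $r\to\infty$.*

**Proof.** The upper bound follows from Proposition 5.1. The function $u\mapsto\mathbb P(a_i^\top u>0)$ is lower semicontinuous, so its minimum over the unit sphere exceeds some $\delta\in(0,1)$. By the uniform law of large numbers for half-spaces [18], with probability tending to one every $u\ne0$ satisfies $a_i^\top u>0$ for more than $\delta m$ indices. Almost surely, any $n$ of the $a_i$ are linearly independent, and no $n+2$ of the $g_i$ take a common value at any point. Fix data with these properties, and let $m$ be so large that $(1-\delta)m\ge n+1$. By exchangeability it suffices to bound the average over $\pi$ from below.

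If $|R|\ge(1-\delta)m$, then $\max_Rg_i$ is coercive. At a minimizer, zero is a convex combination of the gradients of the maximal functions in $R$. Hence exactly $n+1$ of the $m$ functions take the optimal value there, all of them belong to $R$, and all have positive multipliers. The minimizer is therefore unique.

The arguments of Lemmas 3.2 and 3.3 now apply to these sets $R$. They are covered by disjoint cells with $|B|=n+1$ and $|V|\le\delta m$, and the cells with $\omega_0^\pi=1$ give distinct strict local minimizers of $F_\pi$. If $h_k$ of the cells have $|V|=k$, then counting the sets of size $m-k$ gives

$$\binom mk=\sum_{j\le k}h_j\binom{m-n-1-j}{k-j},\qquad k\le\delta m .$$

This triangular system also holds for $\mathcal P_{n+1}([m])$, so the numbers $h_k$ agree with those of the standard partition. The average number of strict local minimizers is thus at least $L_0=w^n$, less the contribution of the standard cells with $|V|>\delta m$.

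There are at most $(m+1)^{n+1}$ such cells, and each contributes only if $\pi^{-1}V$ is free. A set containing each index independently with probability $\delta/2$ is free with probability $(1-(\delta/2)^w)^r$. It has at most $\delta m$ elements with probability at least $\frac12$. Since subsets of free sets are free, $\pi^{-1}V$ is free with probability at most $2(1-(\delta/2)^w)^r$. The contribution therefore tends to zero. Q.E.D.

## 6 Betti Numbers and Clarke Stationary Points

The higher weights control the topology of the feasible set $X_\pi=\{x\mid F_\pi(x)\le0\}$. Put $\rho=2^{1/w}-1$ and

$$T(n)=\sum_iM_i(n)=[y^n]\,\frac{(1+y)^{w-1}}{2-(1+y)^w}.$$

The coefficients $u_n$ of $1/(2-(1+y)^w)$ satisfy $u_n=\sum_{l\ge1}\binom wl u_{n-l}$ for $n\geq 1$. Since $\sum_{l\ge1}\binom wl\rho^l=1$, induction gives $u_n\le\rho^{-n}$. With $\rho\ge(\ln 2)/w$ we obtain

$$T(n)\le(1+\rho)^{w-1}\rho^{-n}<2\,(w/\ln2)^n .$$

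We use the nerve theorem in the following form. A finite union of closed convex subsets of $\mathbb R^n$ is homotopy equivalent to the nerve of the family. The same holds for a finite union of subcomplexes of a cubical complex if all nonempty intersections are contractible; see [4].

**Proposition 6.1** *For every structure of width at most $w$ and all convex data, the Betti numbers of $X_\pi$ over $\mathbb Z_2$ satisfy*

$$\mathbb E\,\beta_i(X_\pi)\le L_i(\mathcal N,n)\le M_i(n).$$

*In particular, $X_\pi$ has on average at most $w^n$ components, and the expected sum of its Betti numbers is less than $2(w/\ln2)^n$.*

**Proof.** Let $X_R=\{x\mid g_i(x)\le0,\ i\in R\}$, let $K=\{R\mid X_R\ne\emptyset\}$, and put

$$Q_R=\{y\in[0,1]^m\mid y_i=1\text{ for }i\in R,\ \operatorname{supp}y\in K\}.$$

The set $Q_R$ is a union of faces of the cube. It is nonempty if and only if $R\in K$, and is then star-shaped about the indicator vector of $R$. Moreover $Q_R\cap Q_{R'}=Q_{R\cup R'}$, just as $X_R\cap X_{R'}=X_{R\cup R'}$. Now $X_\pi$ is the union of the $X_R$ over the transversals $R$ of $\pi(\mathcal N)$. By the nerve theorem it is homotopy equivalent to the corresponding union $Q$ of the $Q_R$. The faces of $Q$ are the faces $[R,R']$ of the cube with lowest vertex a transversal $R$ and highest vertex $R'\in K$.

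We next realize $K$ by nondegenerate data. Choose a point in $X_R$ for each $R\in K$, and let $C_i$ be the convex hull of the points chosen for sets containing $i$. Replace $g_i$ by the distance to $C_i$, or by the constant 1 if $C_i$ is empty. For nonempty $R$, the minimum of $\max_Rg_i$ is now zero if $R\in K$ and positive otherwise. A small perturbation as in Lemma 3.1 gives nondegenerate data and $\eta>0$ with $K=\{R\mid\alpha_R\le\eta\}$.

Thus $K$ is a union of cells of the new data. Add these cells in order of increasing $\alpha$. By Lemma 3.2 every partial union is closed under taking subsets, so we obtain a filtration of $Q$. Adding $(B,V)$ adds the faces $[R,R']$ with $B\subseteq R'\subseteq S$, where $S=[m]\setminus V$. In the relative chain complex of this step,

$$\partial[R,R']=\sum_{e\in R'\setminus R}[R\cup\{e\},R']+\sum_{e\in R'\setminus(R\cup B)}[R,R'\setminus\{e\}].$$

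The faces $[S\setminus D,S]$ with $D\subseteq B$ span a subcomplex, which is $C(B,V)$ for the structure $\pi(\mathcal N)$. Filter the quotient by $|R|$. The graded pieces split into complexes with fixed $R$, in which $R'$ ranges over all sets between $R\cup B$ and $S$. Since $R\cup B\neq S$ in the quotient, each of these is acyclic.

The relative homology of the step therefore has dimension $\omega_i^\pi(B,V)$ in degree $i$. Hence $\beta_i(X_\pi)\le\mu_i(\pi)$ for the new data, and Proposition 4.1 and (7) complete the proof. Q.E.D.

Taking distance functions as data gives the statement on convex sets made in the introduction. We do not claim that the bounds on the Betti numbers with $i>0$ are attained. The number $T(n)$ does, however, have an exact meaning. It quantifies the observation in [17] that Clarke's stationarity condition admits points which can still be improved.

**Proposition 6.2** *For a disjoint structure with $r>n$ and differentiable nondegenerate data, the expected number of points with $0\in\partial F_\pi(x)$, where $\partial$ is the Clarke subdifferential, is at most $T(n)$. For the data of Lemma 5.1 it equals $T(n)$.*

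**Proof.** Fix $\pi$ and relabel so that it is the identity. Call a cell of the data *critical* if $V$ is free and every $b\in B$ lies in a term contained in $B\cup V$. For a critical cell, $C(B,V)$ is the tensor product, over these terms $N$, of the complexes of proper subsets of $N\cap B$. Each factor has one-dimensional total homology, so $\sum_i\omega_i(B,V)=1$. All other cells have zero weights. By Propositions 4.1 and 4.2 it suffices to match critical cells with stationary points.

Let $x$ be stationary and $\alpha=F(x)$. Let $A$ consist of the indices $i$ with $g_i(x)=\alpha$ that lie in a term whose minimum at $x$ is $\alpha$. Near $x$, $F$ is a max-min combination of the $g_i$, $i\in A$. So zero lies in the convex hull of their gradients, and $A$ has the solution $(x,\alpha)$. Nondegeneracy gives $B(A)=A$, and the cell of $A$ is critical.

Conversely, let $(B,V)$ be critical with solution $(x,\alpha)$. Then $F(x)=\alpha$, so $x$ determines the cell. Zero is a convex combination of the $\nabla g_i(x)$, $i\in B$. No such combination has a zero coefficient, since otherwise a proper subset of $B$ would lie in the cell. The gradients are therefore affinely independent, and every strict ordering of the values $g_i$, $i\in B$, occurs arbitrarily close to $x$.

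Given $b\in B$, with term $N$, choose an ordering in which the indices of $N\cap B$ are on top and $b$ is the lowest of them. Then $F=g_b$ near the corresponding points, as in [17, footnote 1]. Hence $\partial F(x)$ contains all $\nabla g_b(x)$, $b\in B$, and so it contains zero. Q.E.D.

The generating function of $T(n)$ has a unique pole of smallest modulus at $\rho$, which gives $T(n)\sim\rho^{-n-1}/w$ as $n\to\infty$. For the data of Lemma 5.1, the ratio of the expected number of local minimizers to that of Clarke stationary points is thus asymptotic to $(w\rho)^{n+1}$. For $w=2$ this is about $0.83^{\,n+1}$, and $w\rho$ decreases to $\ln2$ as $w$ grows.

## 7 Several Types of Selection Functions

In a model with several recourse actions it may be reasonable to interchange functions that belong to the same action, but not functions that belong to different actions. We therefore partition $[m]$ into classes $I_1,\dots,I_c$, and let $\pi$ be uniform among the permutations that preserve each class. The number of scenarios then reappears, but only through a logarithm whose exponent does not involve $n$.

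**Proposition 7.1** *For every structure of width at most $w$, $w\ge2$, all convex data, and $\pi$ as above,*

$$\mathbb E\,\nu(F_\pi)\le2\,w^{c(n+1)}\big(2+(n+1)\ln m\big)^{c-1}.$$

*The same bound holds for the expected number of strict local minimizers of (2).*

**Proof.** By (3) we may assume that the data are nondegenerate. Put $d=n+1$. Split cells as in Proposition 4.1 until, for every class, either $|B\cap I_a|=d$ or $I_a\subseteq B\cup V$. The average weight of a cell depends only on the numbers $|B\cap I_a|$ and $|V\cap I_a|$.

Now use a separate sampling probability $q_a$ for each class. Products of the linearly independent polynomials from Proposition 4.1, taken in separate variables, are linearly independent. So the refined partition has as many cells of each size pattern as the product of the partitions $\mathcal P_d(I_a)$. It remains to bound the expected number of cells with $\omega_0=1$ in this product, when the classes carry independent uniformly random orders.

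For such a cell, $W=B\cup V$ meets each class in an initial segment, and $B$ is a minimal transversal of the terms contained in $W$. Also $|B|\le cd$, and $B$ determines the cell. For each $a\ge2$ fix one of the following alternatives:

1. $|B\cap I_a|<d$ and $I_a\subseteq W$;
2. $|B\cap I_a|=d$ and $|W\cap I_a|=t_a$, for a given $t_a$ with $d\le t_a\le|I_a|$.

Condition on the order of $I_1$ and on the sets $W\cap I_a$, $a\ge2$, but not on the order within these sets. As $W\cap I_1$ grows, the families of terms contained in $W$ form a chain. List the terms so that each of these families is an initial part of the list.

A minimal transversal of any of these families can be built by repeatedly choosing an element from the first term not yet met. Indeed, a proper subset of it misses a term of the family, so the first missed term belongs to the family and contains a further element of the transversal. There are thus at most $\sum_{l\le cd}w^l\le2w^{cd}$ candidates for $B$.

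Under the second alternative $B$ must contain the last element of $W\cap I_a$. For a given candidate this has probability $d/t_a$, independently for different classes. Summing over the alternatives gives a factor of at most $1+\sum_{t=d}^md/t\le2+d\ln m$ for each $a\ge2$. The statement on (2) follows as in Corollary 5.1. Q.E.D.

The exponent $c-1$ cannot be lowered in general. The example uses the corners of a random Pareto staircase, whose expected number is known from the study of multivariate records; see [5, 9]. We include the short calculation.

**Proposition 7.2** *Let $w=c=n+1$, and take $r\ge c$ disjoint terms, each with one index from every class. There are affine data for which the expected number of strict local minimizers of $F_\pi$ is at least $\big(\ln\frac{r+1}{c}\big)^{c-1}$.*

**Proof.** Identify $\mathbb R^n$ with the hyperplane $x_1+\dots+x_c=0$ in $\mathbb R^c$, and let

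$$F(x)=\max_{1\le j\le r}\ \min_{1\le a\le c}\,(x_a-\xi_{ja}),$$

where the $\xi_{ja}$ are independent and uniform on $[0,1]$. For distinct $j_1,\dots,j_c$ put $u_a=\xi_{j_aa}$. Suppose that $\xi_{j_ab}<u_b$ for all $b\ne a$, and that every other $j$ has $\xi_{ja}>u_a$ for some $a$.

Near the point of the hyperplane of the form $u+\alpha(1,\dots,1)$ we then have $F(x)=\max_a(x_a-u_a)$. So this point is a strict local minimizer, and almost surely different tuples give different points.

Given $u$, the event has probability $v^{c-1}(1-v)^{r-c}$, where $v=u_1\cdots u_c$. This product has density $(\ln\frac1v)^{c-1}/(c-1)!$. The expected number of such tuples is therefore

$$\frac{r!}{(r-c)!\,(c-1)!}\int_0^1v^{c-1}(1-v)^{r-c}\Big(\ln\frac1v\Big)^{c-1}dv .$$

This is the mean of $(\ln\frac1Y)^{c-1}$ for a beta variable $Y$ with mean $c/(r+1)$. By Jensen's inequality it is at least $(\ln\frac{r+1}{c})^{c-1}$. The law of the data is invariant under permutations within classes, so some realization has at least this average over $\pi$. Q.E.D.

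For fixed dimension and width, the largest expected number of strict local minimizers is thus bounded under full exchangeability and at most polylogarithmic for a fixed number of classes. Without randomization it can be of order $r^n$. These results count minimizers but do not locate them. We do not know whether, for randomly matched data, a global minimizer can be found in an expected number of convex subproblems bounded by a function of $n$ and $w$ times a fixed polynomial in $m$ and $r$.
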